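\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Thresholds of permutation invariant boolean CSP]{The asymptotic threshold of almost every permutation invariant boolean CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $I$ be a nonempty subset of $\{1,\dots,k-1\}$. We study the random boolean CSP in which every constraint requires the number of ones among $k$ variables to belong to $I$. Boufkhad and Dubois obtained a positive lower bound on the satisfiability threshold of each such problem. We prove that the first moment upper bound is tight up to a factor $1-\eta$ as soon as $I$ has one element at distance at least $M_0(\eta)$ from both $0$ and $k$. For a given $\eta$, this leaves out a bounded number of the $2^{k-1}-1$ problems of each arity. For every $k\ge3$ and every $I$, the first moment bound is tight up to an absolute constant factor. As an application, the threshold of positive $i$-in-$k$-SAT is asymptotic to $2H(i/k)/\log i$ when $i\to\infty$ and $k\ge 2i$, where $H$ is the entropy function. The main tool is a noise stability inequality for functions whose Gaussian mean is not increased by any translation.
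\end{abstract}

\maketitle

\section*{Introduction}

A random constraint satisfaction problem (CSP) typically stops being satisfiable when the ratio of constraints to variables crosses a threshold. The expected number of solutions gives an upper bound on this ratio. The difficulty is to decide how close that bound is to the truth, and this is usually done one problem at a time.

Boufkhad and Dubois \cite{BD} considered a whole class: the boolean problems without negations whose relation is invariant under permutations of its coordinates. These are also known as occupation problems. They applied the second moment method to \emph{characteristic solutions}, whose proportion of ones locally maximizes the probability of satisfying a constraint, and obtained a positive lower bound for every member of the class. Their general bound comes from a concavity condition and can be far from the threshold. For the not-all-equal relation of arity $k$ it has order $2^k/k^2$, while the threshold has order $2^k$. They obtained a finer bound for positive $1$-in-$k$-SAT by a separate analysis.

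Sharp results are known for particular relations. For not-all-equal constraints, that is for hypergraph $2$-colouring, Achlioptas and Moore \cite{AM} showed that the first moment bound is asymptotically tight, and Zakharov \cite{Za} recently proved that the threshold converges. For parity constraints see \cite{PS}. On random regular instances, the thresholds of $1$-in-$k$ and $2$-in-$4$ constraints were found in \cite{Mo,PP}, and moment computations for some locked occupation problems invariant under complementation appear in \cite{Zd}. Among results for general relations, those of \cite{MRT,CKM} assume that the constraints have no preference for either value. Wei and Ermon \cite{WE} treat an arbitrary relation with random negations, and their lower bound is smaller than the first moment bound by a factor of at least $2\log2$. We know of no earlier result that locates the threshold throughout the class of \cite{BD}, even up to a constant factor.

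We show that, throughout this class and for $k\ge3$, the first moment bound is tight up to an absolute constant factor. We also show that it is asymptotically tight provided the relation accepts at least one tuple with many zeros and many ones. No symmetry between $0$ and $1$ is assumed, and the set of accepted weights may be arbitrarily irregular.

The idea is to work at the proportion of ones that is \emph{globally} optimal for the first moment. This proportion need not be characteristic, but a small reweighting in the manner of Achlioptas and Peres \cite{AP} repairs that at negligible cost. Global optimality then controls the correlation between two solutions at every distance, and replaces the analysis of individual relations. In the hardest regime this control is an inequality for Gaussian measure (Lemma \ref{gauss}). For the indicator of a centred interval, it is the second moment inequality of the symmetric binary perceptron, which Aubin, Perkins and Zdeborov\'a \cite{APZ} obtained under a numerical hypothesis and Abbe, Li and Sly \cite[Lemma 3.4]{ALS} proved. Our proof of the general case uses the subadditivity of rotation sensitivity, due to Kindler, Kirshner and O'Donnell \cite{KKO}.

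\section{Definitions and main results}

Throughout, $k\ge3$ and $I$ is a nonempty subset of $\{1,\dots,k-1\}$. A constraint of $CSP(I)$ is a $k$-tuple of distinct boolean variables. A valuation satisfies it if the number of these variables set to $1$ belongs to $I$. A random instance of ratio $r$ has $n$ variables and $m=\lfloor rn\rfloor$ independent uniform constraints.\footnote{The computations of \cite{BD} allow a variable to be repeated in a tuple. Our moment estimates hold in both models. We take distinct variables because Fact \ref{sharp} is stated for them.} With $k$ and $I$ fixed and $n\to\infty$, put
\[
r_I^-=\sup\{r:\PP(\text{satisfiable})\to1\},\qquad
r_I^+=\inf\{r:\PP(\text{satisfiable})\to0\}.
\]

Logarithms are natural, and $H(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. Let
\[
\pi_\delta(i)=\binom ki\delta^i(1-\delta)^{k-i},\qquad
g(\delta)=\sum_{i\in I}\pi_\delta(i),\qquad
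\hat r_I=\max_{0<\delta<1}\frac{H(\delta)}{-\log g(\delta)}.
\]
The maximum exists because $0<g<1$ on $(0,1)$ and the quotient tends to $0$ at both ends. The number $\hat r_I$ is the first moment bound.

\begin{definition}
The \emph{depth} of $I$ is $M(I)=\max_{i\in I}\min(i,k-i)$.
\end{definition}

\begin{example}
The not-all-equal relation $I=\{1,\dots,k-1\}$ has depth $\lfloor k/2\rfloor$. Positive $i$-in-$k$-SAT has $I=\{i\}$ and depth $\min(i,k-i)$. The set of powers of $2$ smaller than $k$ has depth at least $k/4$.
\end{example}

\begin{thm}\label{main}
For every $\eta>0$ there is an integer $M_0=M_0(\eta)$ such that, for all $k$ and all $I$ with $M(I)\ge M_0$,
\[
(1-\eta)\,\hat r_I\le r_I^-\le r_I^+\le\hat r_I .
\]
\end{thm}

Whatever the arity, fewer than $4^{M_0}$ sets $I$ fail the hypothesis. For them we lose only a constant factor.

\begin{corollary}\label{const}
There is an absolute constant $c>0$ such that $c\,\hat r_I\le r_I^-\le r_I^+\le \hat r_I$ for every $k\ge3$ and every nonempty $I\subseteq\{1,\dots,k-1\}$.
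\end{corollary}

For large depth, Theorem \ref{main} reduces the location of a threshold to a maximization in one variable. We carry this out for two families.

\begin{thm}\label{examples}
(a) Let $I=\{i\}$ and $M=\min(i,k-i)$. As $M\to\infty$, uniformly in $k$,
\[
r_I^\pm=(1+o(1))\,\frac{2H(i/k)}{\log M}.
\]
(b) Fix $b\ge2$ and a nonempty proper set $A$ of residues modulo $b$. Let $I$ consist of the integers of $\{1,\dots,k-1\}$ whose residue is in $A$. Then $r_I^\pm\to\log2/\log(b/|A|)$ as $k\to\infty$.
\end{thm}

\section{Second moment and weighted solutions}

We write $\E_\delta$ for expectation when $N$ has the binomial law $\pi_\delta$.

\begin{definition}
Let $0<\delta<1$ and let $f$ be a nonzero, nonnegative function on $\{0,\dots,k\}$ that vanishes outside $I$. The pair $(\delta,f)$ is \emph{balanced} if $\E_\delta[f(N)(N-k\delta)]=0$.
\end{definition}

For $f=\one_I$ the condition reads $g'(\delta)=0$, so the characteristic solutions of \cite{BD} are a special case. The use of weights to enforce such a condition comes from \cite{AP}.

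\subsection{First and second moments}

A valuation with $t$ ones satisfies a random constraint with probability at most $(1+O(1/n))g(t/n)$. Since $e^{H}\le g^{-\hat r_I}$, the expected number of solutions at a ratio $r>\hat r_I$ is at most
\[
O(1)\sum_{t=1}^{n-1}e^{nH(t/n)}g(t/n)^m\le O(n)\,(\max g)^{m-\hat r_In}\longrightarrow0 .
\]
Hence $r_I^+\le\hat r_I$, and only lower bounds remain to be proved.

Fix a balanced pair $(\delta,f)$. Let $\omega_q$ be the law of two bits, each of mean $\delta$, with correlation $q$. It exists for $q_{\min}\le q\le1$, where $q_{\min}=-\min(\delta,1-\delta)/\max(\delta,1-\delta)$. For $q\ge0$, the second bit is a copy of the first with probability $q$ and is resampled otherwise. Let $(N,N')$ be the sum of $k$ independent pairs of law $\omega_q$. If $P_0=1,P_1,\dots,P_k$ are the orthonormal (Krawtchouk) polynomials of $\pi_\delta$, then
\begin{equation}\label{kernel}
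K_q(i,i'):=\frac{\PP(N=i,N'=i')}{\pi_\delta(i)\pi_\delta(i')}=\sum_{j=0}^kq^jP_j(i)P_j(i').
\end{equation}
This is the Fourier expansion of the noise operator \cite[Chapter 8]{OD}, restricted to symmetric functions. Put $a_j=\E_\delta[fP_j]/\E_\delta f$. Balance means that $a_1=0$, so
\[
R(q):=\frac{\E[f(N)f(N')]}{(\E_\delta f)^2}=1+\sum_{j\ge2}a_j^2q^j .
\]
In particular $R(q)\le R(|q|)$, the function $R$ is nondecreasing on $[0,1]$, and
\begin{equation}\label{quad}
\log R(q)\le R(q)-1\le (q/q_0)^2\,(R(q_0)-1)\qquad(0\le q\le q_0\le1,\ q_0>0).
\end{equation}

Let $J_\delta(q)$ be the mutual information of the two bits under $\omega_q$, and set
\begin{equation}\label{psi}
\Psi(q)=\frac{J_{1/2}(q)}{\log2}=1-\frac{H(\frac{1-q}2)}{\log 2}
=\frac1{\log2}\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}\ \ge\ \frac{q^2}{2\log2}.
\end{equation}
The next lemma, proved in Appendix \ref{appent}, lets us use the single function $\Psi$ for all $\delta$.

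\begin{lemma}\label{entropy}
For $q_{\min}\le q\le1$ we have $J_\delta(q)\ge H(\delta)\Psi(q)$.
\end{lemma}

We also need the following consequence of Friedgut's theorem \cite{Fr}. It is due to Creignou and Daud\'e \cite{CD}; see also \cite[Corollary 1]{Is}.

\begin{fact}\label{sharp}
Suppose that a boolean relation contains neither constant tuple, and implies no condition of the form $x_a=0$, $x_a=1$ or $x_a\ne x_b$. Then its random CSP has a sharp threshold. In particular, if the probability of satisfiability is bounded away from $0$ at ratio $r$, it tends to $1$ at every smaller ratio.
\end{fact}

Our relations qualify. Since $k\ge3$, an accepted tuple contains a $0$, a $1$ and two equal entries, and it may be permuted freely.

\begin{lemma}\label{criterion}
If $(\delta,f)$ is balanced and $\log R(q)\le\Lambda\Psi(q)$ for all $q\in[0,1]$, then $r_I^-\ge H(\delta)/\Lambda$.
\end{lemma}

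\begin{proof}
Take $r$ such that $\rho:=r\Lambda/H(\delta)<1$. Give each valuation the weight $\prod_a f(N_a)$, where $N_a$ is its number of ones in the constraint $a$. Let $Z$ be the total weight of the valuations with $\lfloor\delta n\rfloor$ ones. If $Z>0$, the instance is satisfiable.

Choose two such valuations independently and uniformly. Let $d$ be the number of variables equal to $1$ in the first and to $0$ in the second, and put $Q=\max\{q_{\min},1-d/(\delta(1-\delta)n)\}$. The joint empirical law of the two valuations is within $O(1/n)$ of $\omega_Q$. As $R(Q)\le e^{\Lambda\Psi(Q)}$ and $\Psi\ge0$, Lemma \ref{entropy} gives
\[
\frac{\E Z^2}{(\E Z)^2}=\E\big[(R(Q)+O(1/n))^m\big]\le O(1)\,\E\, e^{\rho nJ_\delta(Q)} .
\]
By Stirling's formula, $\PP(Q=q)\le n^{O(1)}e^{-nJ_\delta(q)}$ for every $q$, and the prefactor is $O(n^{-1/2})$ in a fixed neighbourhood of $0$. In that neighbourhood, consecutive values of $Q$ differ by $1/(\delta(1-\delta)n)$. Since $J_\delta(q)\ge H(\delta)q^2/(2\log 2)$, the last expectation is bounded. So $\PP(Z>0)\ge(\E Z)^2/\E Z^2$ is bounded away from $0$, and Fact \ref{sharp} applies.
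\end{proof}

\begin{remark}
By \eqref{quad} with $q_0=1$ and \eqref{psi}, every balanced pair gives the explicit bound
\begin{equation}\label{explicit}
r_I^-\ge\frac{H(\delta)}{2\log2\,(R(1)-1)}.
\end{equation}
For characteristic solutions $R(1)=1/g(\delta)$. Inequality \eqref{explicit} is a biased analogue of \cite[Lemma 7]{WE}.
\end{remark}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{const}}\label{proofmain}

We shall construct a balanced pair near the maximizer that defines $\hat r_I$, and check the hypothesis of Lemma \ref{criterion} with $\Lambda\sim-\log g$. There are three cases, according to whether $g$ at the maximizer tends to $0$, to $1$, or to a number in between. The last case rests on the following inequality, proved in Appendix \ref{appgauss}. From now on $X$ is a standard Gaussian variable.

\begin{lemma}\label{gauss}
Let $F:\mathbb R\to[0,1]$ be measurable, with $p=\E F(X)\in(0,1)$. Suppose that $\E F(X+t)\le p$ for every real $t$. If $(X,Y)$ is a standard Gaussian pair with correlation $q\in[0,1]$, then
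\[
\E[F(X)F(Y)]\le p^{\,2-\Psi(q)} .
\]
\end{lemma}

Let $\delta_0$ attain the maximum in the definition of $\hat r_I$. Exchanging the values $0$ and $1$ if necessary, we assume that $\delta_0\le1/2$. Write
\[
M=M(I),\quad x=k\delta_0,\quad s=\sqrt{k\delta_0(1-\delta_0)},\quad p=g(\delta_0),\quad L=-\log p .
\]
Thus $\hat r_I=H(\delta_0)/L$ and $x/2\le s^2\le x$. We have
\begin{equation}\label{Llow}
L\ge4^{-x},\qquad\text{and}\qquad L\ge x/12-\log2\quad\text{if }x>2M .
\end{equation}
The first bound follows from $L\ge1-p\ge(1-\delta_0)^k$. The second is Chernoff's bound, since $x>2M$ implies $|i-x|\ge x/2$ for all $i\in I$. We also use the standard estimate \cite[Chapter 10, Lemma 7]{MS}
\begin{equation}\label{mode}
\pi_{i/k}(i)\ge\big(8\min(i,k-i)\big)^{-1/2}\qquad(0<i<k).
\end{equation}

In Lemmas \ref{location}--\ref{correlation} we consider an arbitrary sequence of pairs $(k,I)$ with $M\to\infty$. Asymptotic notation refers to this sequence.

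\begin{lemma}\label{location}
We have $x\to\infty$ and $L=O(\log x)$. In particular $\alpha:=L/s\to0$.
\end{lemma}

\begin{proof}
Compare $\delta_0$ with $i/k$, where $i\in I$ realizes the depth. By \eqref{mode},
\[
L\le\tfrac12\log(8M)\,\frac{H(x/k)}{H(M/k)} .
\]
If $x\ge M$, the quotient of entropies is at most $x/M$ by concavity. With the second bound of \eqref{Llow}, this excludes $x>2M$ for large $M$. If $x\le M$, the quotient is $O(\sqrt{x/M})$. Indeed, on $(0,1/2]$ the function $H(t)/\sqrt t$ is within constant factors of the increasing function $\sqrt t\log(e^2/t)$. Therefore $x\le 2M$ and
\[
4^{-x}\le L=O\big(\sqrt{x/M}\,\log(8M)\big).
\]
This forces $x\to\infty$. Writing $\log(8M)=\log(4x)+\log(2M/x)$ gives $L=O(\log x)$.
\end{proof}

Put $\xi=(N-x)/s$, viewed also as a function on $\{0,\dots,k\}$, and $\lambda(t)=\log\E_{\delta_0}e^{t\xi}$. Define $\delta_t$ by
\[
\frac{\delta_t}{1-\delta_t}=e^{t/s}\frac{\delta_0}{1-\delta_0},
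\qquad\text{so that}\qquad \pi_{\delta_t}=e^{t\xi-\lambda(t)}\pi_{\delta_0}.
\]
Then $\lambda(0)=\lambda'(0)=0$ and
\begin{equation}\label{tilt}
\lambda''(t)=\frac{\delta_t(1-\delta_t)}{\delta_0(1-\delta_0)}\in[e^{-|t|/s},e^{|t|/s}],\qquad
\frac{H(\delta_t)}{H(\delta_0)}\in[e^{-|t|/s},e^{|t|/s}].
\end{equation}
Both bounds follow by differentiating the logarithm in $t$, using $|1-2\delta|\le1$ and $\delta(1-\delta)|H'(\delta)|\le H(\delta)$.

Let $\nu$ be the law $\pi_{\delta_0}$ conditioned on $I$. The optimality of $\delta_0$ gives
\[
-\log g(\delta_t)\ge L\,H(\delta_t)/H(\delta_0)\ge L-\alpha|t|.
\]
Since $\E_\nu e^{t\xi}=e^{\lambda(t)}g(\delta_t)/p$, we obtain the key estimate
\begin{equation}\label{key}
\E_\nu e^{t\xi}\le e^{\lambda(t)+\alpha|t|}\qquad\text{for all real }t .
\end{equation}

Letting $t\to0$ in \eqref{key} shows that $|\E_\nu\xi|\le\alpha$. By \eqref{tilt} there is therefore a number $\tau=O(\alpha)$ with $\lambda'(\tau)=\E_\nu\xi$. We choose
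\[
\delta=\delta_\tau,\qquad w=\pi_{\delta_0}/\pi_\delta=e^{\lambda(\tau)-\tau\xi},\qquad f=w\one_I ,
\]
and from now on $R$ and $K_q$ refer to this pair.

\begin{lemma}\label{weights}
The pair $(\delta,f)$ is balanced, with $k\delta=\E_\nu N$ and $\E_\delta f=p$. Moreover
\[
H(\delta)\sim H(\delta_0),\qquad \E_\delta(f-\one_I)^2=O(\alpha^2),\qquad \log R(1)\le(1+o(1))L .
\]
\end{lemma}

\begin{proof}
We have $f\pi_\delta=p\nu$ and $\E_\nu N=x+s\lambda'(\tau)=k\delta$, which proves the first sentence. The estimate of $H(\delta)$ follows from \eqref{tilt}. Next,
\[
\E_\delta(f-\one_I)^2\le\E_\delta(w-1)^2=e^{\lambda(\tau)+\lambda(-\tau)}-1=O(\alpha^2).
\]
Finally $R(1)=\E_\nu w/p$, so \eqref{key} gives $\log R(1)\le L+O(\alpha^2)$, and $\alpha^2=o(L)$.
\end{proof}

\begin{lemma}\label{correlation}
There is a subsequence along which, for every fixed $q_0\in(0,1)$,
\[
\log R(q)\le(1+o(1))\,L\,\Psi(q)\qquad\text{uniformly in }q\in[0,q_0].
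\]
\end{lemma}

\begin{proof}
We start with two local estimates. Fix $q\in[0,1)$. Given $N=i$, the variable $N'$ is a sum of $k$ independent bits, each of variance at least $(1-q)\delta(1-\delta)$. A sum of independent bits with total variance $V$ has atoms of size $O(V^{-1/2})$, because the modulus of its characteristic function is at most $e^{-2V\sin^2(t/2)}$. Hence, uniformly in $i$,
\begin{equation}\label{diag}
K_q(i,i)=O\big(1/(s\pi_\delta(i))\big).
\end{equation}
For $|\xi(i)|\le\log^2x$ we have $w(i)=1+o(1)$, so Stirling's formula gives, uniformly,
\begin{equation}\label{llt}
s\pi_\delta(i)=(1+o(1))(2\pi)^{-1/2}e^{-\xi(i)^2/2}.
\end{equation}
Now pass to a subsequence along which $p$ tends to a limit $p_*\in[0,1]$.

\smallskip
\emph{Case $p_*=0$.} Here $L\to\infty$. By \eqref{quad} and \eqref{psi} it suffices to show that $R(q_0)=O(1)$. The kernel $K_{q_0}$ is positive semidefinite by \eqref{kernel}, so
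\[
R(q_0)=\sum_{i,i'}\nu(i)\nu(i')K_{q_0}(i,i')\le\Big(\sum_i\nu(i)K_{q_0}(i,i)^{1/2}\Big)^2 .
\]
By \eqref{diag}, we have to bound $\sum_i\nu(i)(s\pi_\delta(i))^{-1/2}$.

By \eqref{key}, \eqref{tilt} and Markov's inequality, $\nu(|\xi|\ge t)=O(e^{-t^2/3})$ for $0\le t\le\log^2x$. By \eqref{llt}, the terms with $|\xi|\le\log^2x$ therefore contribute
\[
O\big(\E_\nu[e^{\xi^2/4};\,|\xi|\le\log^2x]\big)=O(1).
\]
Any other term is at most $p^{-1}(w(i)\pi_{\delta_0}(i)/s)^{1/2}$. We have $w=O(e^{|\xi|})$, and $\pi_{\delta_0}=O(e^{-3|\xi|})$ because $\lambda(\pm3)$ is bounded. These terms sum to $O(p^{-1}s^{1/2}e^{-\log^2x})$. This tends to $0$, as $p^{-1}=x^{O(1)}$ by Lemma \ref{location}.

\smallskip
\emph{Case $p_*=1$.} Here $L\sim1-p\to0$. By \eqref{quad} and \eqref{psi} it suffices to show that $R(q_0)-1=o(L)$. Let $(N,N')$ have correlation $q_0$. By \eqref{kernel}, the map $u\mapsto\operatorname{Cov}(u(N),u(N'))^{1/2}$ is a seminorm bounded by the norm of $L^2(\pi_\delta)$. By Lemma \ref{weights}, the norm of $f-\one_I$ is $O(\alpha)=o(L)$. It follows that $\PP(N\notin I)\sim L$, and that we only need to prove
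\[
\PP(N\notin I,\ N'\notin I)=o(\PP(N\notin I)).
\]
The pair $(N,N')$ is exchangeable, so at the cost of a factor $2$ we may add the condition $|N'-k\delta|\ge|N-k\delta|$. It is thus enough to show that
\begin{equation}\label{expand}
\max_i\ \PP\big(N'\notin I,\ |N'-k\delta|\ge|i-k\delta|\ \big|\ N=i\big)\longrightarrow0 .
\end{equation}
Fix $a>1$ and put $D=|i-k\delta|$. Given $N=i$, the variable $N'$ has mean $k\delta+q_0(i-k\delta)$ and variance at most $k\delta+D$. If $D\ge as$, Chebyshev's inequality bounds the probability in \eqref{expand} by
\[
\frac{k\delta+D}{(1-q_0)^2D^2}=O(1/a),
\]
with a constant independent of $a$. If $D<as$, the Cauchy--Schwarz inequality and \eqref{kernel} bound it by
\[
\sum_{i'\notin I}K_{q_0}(i,i')\pi_\delta(i')\le\big(K_{q_0^2}(i,i)\,\PP(N\notin I)\big)^{1/2},
\]
which tends to $0$ by \eqref{diag} and \eqref{llt}. As $a$ is arbitrary, \eqref{expand} follows.

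\smallskip
\emph{Case $0<p_*<1$.} By \eqref{tilt}, the moment generating function of $\xi$ tends to that of $X$, under both $\pi_{\delta_0}$ and $\pi_\delta$. Since $p\nu\le\pi_{\delta_0}$, along a further subsequence the image of $p\nu$ under $\xi$ converges weakly to a measure that has a density $F:\mathbb R\to[0,1]$ with respect to the standard Gaussian law. The same domination gives convergence of all moments and exponential moments. Hence $\E F(X)=p_*$, and \eqref{key} becomes
\[
\E F(X+t)=e^{-t^2/2}\,\E[F(X)e^{tX}]\le p_* .
\]
By Lemma \ref{gauss}, the function $R_*(q)=\E[F(X)F(Y)]/p_*^2$ satisfies $\log R_*(q)\le\Psi(q)\log(1/p_*)$.

Write $P_j$ as a polynomial in $\xi$, with positive leading coefficient. By Gram--Schmidt and the convergence of moments, for fixed $j$ its coefficients tend to those of the orthonormal Hermite polynomial $P_j^*$. Thus $a_j=\E_\nu P_j$ tends to $a_j^*=\E[F(X)P_j^*(X)]/p_*$, and $R_*(q)=1+\sum_{j\ge2}(a_j^*)^2q^j$. The sums $\sum_ja_j^2=R(1)$ are bounded by Lemma \ref{weights}. Setting $a_j=0$ for $j>k$, we get for $q\le q_0$
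\[
|R(q)-R_*(q)|\le q^2\sum_{j\ge2}|a_j^2-(a_j^*)^2|\,q_0^{j-2}=o(1)\,q^2 .
\]
Since $R_*\ge1$ and $L\to\log(1/p_*)>0$, the claim follows from \eqref{psi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If the theorem fails for some $\eta$, there is a sequence with $M\to\infty$ and $r_I^-<(1-\eta)\hat r_I$. Take the subsequence of Lemma \ref{correlation}, and fix $q_0\in(0,1)$ with $\Psi(q_0)>1-\eta$. For $q\ge q_0$, Lemma \ref{weights} gives
\[
\log R(q)\le\log R(1)\le(1+o(1))\,L\,\Psi(q)/\Psi(q_0).
\]
Together with Lemma \ref{correlation}, this shows that Lemma \ref{criterion} applies with $\Lambda=(1+o(1))L/\Psi(q_0)$. As $H(\delta)\sim H(\delta_0)$, we get $r_I^-\ge(1-o(1))\Psi(q_0)\hat r_I$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{const}]
By Theorem \ref{main} we may assume that $M<M_0=M_0(1/2)$. For any $i\in I$ the pair $(i/k,\one_{\{i\}})$ is balanced, and it has $R(1)\le\sqrt{8M_0}$ by \eqref{mode}. So \eqref{explicit} gives $r_I^-\ge H(1/k)/(2\sqrt{8M_0})$. On the other hand $H(\delta_0)\le\max(1,x)H(1/k)$, and \eqref{Llow} gives $L\ge c'\max(1,x)$ with $c'>0$ depending only on $M_0$. Hence $\hat r_I\le H(1/k)/c'$.
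\end{proof}

\section{Positive $i$-in-$k$-SAT and congruences: proof of Theorem \ref{examples}}

In both parts the depth tends to infinity, so by Theorem \ref{main} it is enough to estimate $\hat r_I$. Exchanging $0$ and $1$ preserves both families and both claimed values. We may therefore use the notation of Section \ref{proofmain}.

For (a), evaluating at $i/k$ and using \eqref{mode} gives $\hat r_I\ge2H(i/k)/\log(8M)$. For the converse, $\nu$ is concentrated at $i$, so Lemma \ref{weights} gives $\delta=i/k$ and $H(\delta_0)\sim H(i/k)$. Also $|i-x|\le s\alpha=o(x)$, whence $M\le(1+o(1))x$. The atoms of $\pi_{\delta_0}$ are $O(1/s)$, so $L\ge\frac12\log M-O(1)$. Thus $\hat r_I\le(2+o(1))H(i/k)/\log M$.

For (b), if $\zeta\ne1$ is a $b$-th root of unity, then
\[
|\E_{\delta}\zeta^N|\le\exp\big(-2k\delta(1-\delta)\sin^2(\pi/b)\big)\qquad\text{for every }\delta.
\]
So $g(\delta)\to|A|/b$ whenever $k\delta(1-\delta)\to\infty$, the values $N=0$ and $N=k$ being negligible. This applies to $1/2$ and, by Lemma \ref{location}, to $\delta_0$. The first gives $\liminf\hat r_I\ge\log2/\log(b/|A|)$. The second, with $H(\delta_0)\le\log2$, gives the matching upper bound. \qed

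\section{Discussion}

Boufkhad and Dubois conjectured that the best characteristic proportion for the second moment method is the one with the largest first moment. We do not settle this for a fixed relation. Our proof shows that the underlying principle is correct for large depth once weights are allowed: the proportion that is best for the first moment, among all proportions, asymptotically reaches the threshold itself.

For bounded depth we obtain only Corollary \ref{const}, and Lemma \ref{criterion} cannot give the conclusion of Theorem \ref{main} for all such relations. For $I=\{1\}$, balance forces $\delta=1/k$, and the condition at $q=1$ then limits the bound to $(1+o(1))\log k/k$, the value reached in \cite{BD}. The choice $\delta=2/k$ already shows that $\hat r_I\ge1.5\log k/k$ for large $k$.

Our argument uses compactness, so it gives no explicit value of $M_0(\eta)$ or of $c$. It would be interesting to find the rate of convergence in Theorem \ref{main} and the best constant in Corollary \ref{const}.

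\appendix

\section{Proof of Lemma \ref{entropy}}\label{appent}

Put $v=\delta(1-\delta)\le1/4$. The four masses of $\omega_q$ are $\delta^2+qv$, $(1-\delta)^2+qv$, and twice $(1-q)v$. Hence $J_\delta(0)=J_\delta'(0)=0$, and for $q_{\min}<q<1$,
\[
J_\delta''(q)=\frac{v^2}{\delta^2+qv}+\frac{v^2}{(1-\delta)^2+qv}+\frac{2v}{1-q}
=\frac{1+q}{(1-q)\big((1-q)^2+q/v\big)} .
\]
It follows that
\[
\frac{J_\delta''(q)}{J_{1/2}''(q)}=\Big(1+\Big(\frac1v-4\Big)\frac{q}{(1+q)^2}\Big)^{-1}.
\]
For $q\le0$ this positive quotient is at least $1$, so $J_\delta\ge J_{1/2}\ge H(\delta)\Psi$. On $(0,1)$ it is nonincreasing. By the monotone form of l'H\^opital's rule, applied twice, so is $J_\delta/J_{1/2}$. This last quotient is therefore at least its value at $q=1$, which is $H(\delta)/\log2$. \qed

\section{Proof of Lemma \ref{gauss}}\label{appgauss}

Write $L=-\log p$, $\eps=1-p$ and $S(q)=\E[F(X)F(Y)]$. Let $\phi$ be the standard Gaussian density and $He_j$ the monic Hermite polynomials. For $j\ge1$ put
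\[
d_j=\E[He_j(X)(1-F(X))]=-\frac{d^j}{dt^j}\,\E F(X+t)\Big|_{t=0}.
\]
The hypothesis gives $d_1=0$ and $d_2\ge0$. By Mehler's expansion,
\begin{equation}\label{mehler}
S(q)=p^2+\sum_{j\ge2}\frac{d_j^2}{j!}\,q^j .
\end{equation}
The case $q=1$ of the lemma is $\E F(X)^2\le p$. For $0<\theta\le\pi/2$ set
\[
y(\theta)=1-\frac{S(\cos\theta)}p,\qquad h(\theta)=1-\Psi(\cos\theta)=\frac{H(\sin^2(\theta/2))}{\log2}.
\]
We must prove that
\begin{equation}\label{goal}
y(\theta)\ge1-e^{-Lh(\theta)} .
\end{equation}

Let $X_\theta=X\cos\theta+X'\sin\theta$, where $X'$ is an independent copy of $X$. Then $p\,y(\theta)=\E[F(X_0)(1-F(X_\theta))]$. For $a,b,c\in[0,1]$ we have $a(1-c)\le a(1-b)+b(1-c)$. Applied to $F(X_0)$, $F(X_\theta)$, $F(X_{2\theta})$, this gives the subadditivity inequality of \cite{KKO}:
\begin{equation}\label{double}
y(2\theta)\le2y(\theta)\qquad(0<\theta\le\pi/4).
\end{equation}

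\subsection{Removing small angles}

We use three properties of the increasing function $h$:
\begin{enumerate}
\item[(i)] $h(\pi/8)\log3<0.26$ and $h(\pi/6)\log3<0.39$;
\item[(ii)] $h(\theta)/\theta$ is increasing on $(0,\pi/6]$;
\item[(iii)] $h(2\theta)\ge2.4\,h(\theta)$ on $(0,\pi/8]$.
\end{enumerate}
The two numbers in (i) are $0.2563\ldots$ and $0.3895\ldots$. For the rest, put $z=\sin^2(\theta/2)$ and $l=\log(1/z)$, and recall that $z(l+1-z)\le H(z)\le z(l+1)$. If $\theta\le\pi/6$, then $z\le0.067$ and $l\ge2.7$, so
\[
\frac{\theta h'(\theta)}{h(\theta)}=\theta\cot\frac\theta2\cdot\frac{zH'(z)}{H(z)}\ge1.9\,\frac{l-0.07}{l+1}>1 .
\]
If $\theta\le\pi/8$, then $z\le0.039$, $l\ge3$ and $\sin^2\theta=4z(1-z)\ge3.84z$, so
\[
H(\sin^2\theta)\ge H(3.84z)\ge3.84z(l-0.5)\ge2.4z(l+1)\ge2.4H(z).
\]

The function $p\log(1/p)$ is increasing on $(0,1/3]$. So (ii) implies
\begin{equation}\label{scale}
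Lh(3p\vartheta)\le3pL\,h(\vartheta)\le h(\vartheta)\log3\qquad(p\le1/3,\ \vartheta\le\pi/6).
\end{equation}
Let $\theta_*=\frac\pi8\min(1,3p)$. For $\theta\le\theta_*$, the number $a=Lh(\theta)$ is at most $0.26$, by (i) and \eqref{scale}. If \eqref{goal} holds at $2\theta$, then \eqref{double} and (iii) give
\[
y(\theta)\ge\tfrac12(1-e^{-2.4a})\ge1-e^{-a}.
\]
The last inequality holds because the concave function $2z-1-z^{2.4}$ is nonnegative at $z=e^{-0.26}$ and at $z=1$. By repeated halving, it suffices to prove \eqref{goal} for $\theta\in[\theta_*,\pi/2]$.

\subsection{The case $p\le1/3$}

Given $X$, the density of $X_\theta$ is at most $1/\sin\theta$ times a translate of $\phi$. The hypothesis therefore gives $\E[F(X_\theta)\mid X]\le p/\sin\theta$, and so
\begin{equation}\label{point}
y(\theta)\ge1-p/\sin\theta .
\end{equation}
Put $\theta_0=\pi p/2$, so that $\theta_*=\frac34\theta_0$. By concavity of the sine, $\sin\theta_0\ge3p/2$ and $\sin2\theta_*\ge3p/\sqrt2$. By \eqref{scale} and (i), $Lh(\theta_0)\le0.39$.

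First let $\theta\ge\theta_0$. By \eqref{point} it is enough to have $p/\sin\theta\le e^{-Lh(\theta)}$. With $q=\cos\theta$, this reads
\[
-\tfrac12\log(1-q^2)\le L\Psi(q).
\]
It holds at $\theta_0$, since $2/3<e^{-0.39}$. The quotient of the left side by the right side is increasing in $q$, because the quotient of their coefficients of $q^{2j}$ is proportional to $2j-1$. So the inequality holds for all $\theta\ge\theta_0$.

Now let $\theta=t\theta_0$ with $3/4\le t\le1$. By \eqref{point} and \eqref{double},
\[
y(\theta_0)\ge\tfrac13,\qquad y(\theta_*)\ge\tfrac12\big(1-\tfrac{\sqrt2}3\big)>0.264 .
\]
By \eqref{mehler}, $S$ is a nondecreasing convex function of $q^2$. Also $\cos^2\theta$ is a convex function of $\theta^2$ for $\theta\le\pi/2$. Thus $y(t\theta_0)$ is concave in $t^2$, and the two bounds above give
\[
y(t\theta_0)\ge0.175+0.157t^2\ge0.059+0.265t\ge1-e^{-0.39t}.
\]
The second inequality holds since $0.265^2<4\cdot0.157\cdot0.116$. The third follows by bounding the concave function $1-e^{-0.39t}$ by its tangent at $t=1$. By (ii), $Lh(t\theta_0)\le0.39t$, and \eqref{goal} follows.

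\subsection{The case $p\ge1/3$}

Now $\eps\le2/3$ and $q=\cos\theta\le\gamma:=\cos(\pi/8)$. Put $u=q^2$ and
\[
\beta_j=\frac{d_j^2}{j!\,p\eps},\qquad W(q)=\sum_{j\ge2}\beta_jq^j,\qquad
T_\eps(u)=\frac p\eps\big(e^{L\Psi(q)}-1\big).
\]
Then $y(\theta)=\eps(1-W(q))$, and \eqref{goal} is equivalent to $W(q)\le T_\eps(u)$. Let
\[
B=2(\sqrt2-1)=0.8284\ldots,\qquad
\ell(\eps)=\min\{0.72-0.4\eps,\ 0.78-0.7\eps,\ 1-1.14\eps\}.
\]
The three inequalities below together finish the proof:
\begin{align}
W(q)&\le Bu^2+(\beta_2+\beta_3/2)\,u(1-u),\label{s1}\\
\beta_2+\beta_3/2&\le\ell(\eps),\label{s2}\\
Bu^2+\ell(\eps)\,u(1-u)&\le T_\eps(u).\label{s3}
\end{align}

\begin{proof}[Proof of \eqref{s1}]
At $\theta=\pi/8$, inequality \eqref{double} says that $\sum_{j\ge2}b_j\beta_j\le1$, where $b_j=2\gamma^j-2^{-j/2}$. We have $b_2=b_4=(1+\sqrt2)/2=1/B$ and $b_3=1.22\ldots>1/B$. As $b_j/\gamma^j$ is increasing, $b_j\ge\gamma^{j-4}/B\ge q^{j-4}/B$ for $j\ge4$. Therefore
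\begin{equation}\label{bell}
\beta_2+\beta_3+\sum_{j\ge4}\beta_jq^{j-4}\le B .
\end{equation}
It follows that $W(q)\le Bq^4+\beta_2q^2(1-q^2)+\beta_3q^3(1-q)$. It remains to note that $q(1-q)\le(1-q^2)/2$.
\end{proof}

\begin{proof}[Proof of \eqref{s2}]
For a parameter $\kappa>0$ put
\[
c_\kappa=\E(X^2-\kappa^2)_+=2\kappa\phi(\kappa)+(1-\kappa^2)\PP(|X|>\kappa),\qquad
\bar d=c_\kappa+(\kappa^2-1)\eps ,
\]
and consider the function
\[
\Delta(z)=(z^2-\kappa^2)\big(\one_{\{|z|>\kappa\}}-1+F(z)\big).
\]
It satisfies $0\le\Delta(z)\le|z^2-\kappa^2|$ and $\E\Delta(X)=\bar d-d_2$. In particular $0\le d_2\le\bar d$.

Suppose first that $\eps\le0.045$. Choose $\kappa>2$ with $\PP(|X|>\kappa)=\eps$. Then $\bar d=2\kappa\phi(\kappa)$, and the Mills ratio bound gives $\eps\ge2\kappa\phi(\kappa)/(1+\kappa^2)$. As $\kappa(1+\kappa^2)\phi(\kappa)$ decreases for $\kappa\ge2$,
\[
\beta_2\le\frac{\kappa(1+\kappa^2)\phi(\kappa)}p\le\frac{10\phi(2)}{0.955}<0.566 .
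\]
By \eqref{bell}, $\beta_2+\beta_3/2\le(\beta_2+B)/2<0.7<\ell(\eps)$.

Suppose now that $0.045\le\eps\le2/3$. Since $d_1=0$, we have $\E[X\Delta(X)]=-d_3$. The two half-lines contribute to this expectation with opposite signs. The Cauchy--Schwarz inequality on the half-line with the larger contribution gives
\[
d_3^2\le\tfrac12A_\kappa(\bar d-d_2),\qquad\text{where}\quad
A_\kappa=\E\big[X^2|X^2-\kappa^2|\big].
\]
By Cauchy--Schwarz again, $A_\kappa^2\le\E[X^2(X^2-\kappa^2)^2]=6+(\kappa^2-3)^2$. We obtain
\[
2p\eps\,(\beta_2+\beta_3/2)=d_2^2+\frac{d_3^2}6\le d_2\bar d+(\bar d-d_2)\frac{A_\kappa}{12}
\le\max\Big(\bar d,\frac{A_\kappa}{12}\Big)^2 .
\]
So it suffices to choose $\kappa$ such that $\bar d$ and $A_\kappa/12$ are both at most
\[
\mu(\eps)=\sqrt{2\eps(1-\eps)\ell(\eps)}.
\]

The function $\mu$ is concave on $(0,2/3]$. Indeed, it is the minimum of three positive multiples of functions $\psi=\sqrt{\eps(1-\eps)(b-\eps)}$ with $b>2/3$. With $(z_1,z_2,z_3)=(1/\eps,\,1/(1-\eps),\,1/(b-\eps))$, we have
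\[
4\psi''/\psi=(z_1-z_2-z_3)^2-2(z_1^2+z_2^2+z_3^2)\le0 .
\]
For fixed $\kappa$, the number $\bar d$ is affine in $\eps$. The required inequalities thus hold on an interval once they hold at its ends. In the following table $c_\kappa$ and $\bar d$ are rounded up, and $\mu$ is rounded down.

\begin{center}
\begin{tabular}{c|c|c|cc|cc}
interval of $\eps$ & $\kappa$ & $c_\kappa$ & \multicolumn{2}{c|}{$\bar d$ at the ends} & \multicolumn{2}{c}{$\mu$ at the ends}\\ \hline
$[0.045,0.11]$ & 1.7 & 0.1514 & 0.2365 & 0.3593 & 0.2456 & 0.3638\\
$[0.11,0.15]$ & 1.5 & 0.2216 & 0.3591 & 0.4091 & 0.3638 & 0.4102\\
$[0.15,0.18]$ & 1.4 & 0.2642 & 0.4082 & 0.4370 & 0.4102 & 0.4373\\
$[0.18,0.21]$ & 1.3 & 0.3120 & 0.4362 & 0.4569 & 0.4373 & 0.4582\\
$[0.21,0.25]$ & 1.2 & 0.3648 & 0.4572 & 0.4748 & 0.4582 & 0.4763\\
$[0.25,0.32]$ & 1.1 & 0.4223 & 0.4748 & 0.4895 & 0.4763 & 0.4919\\
$[0.32,0.45]$ & 0.9 & 0.5489 & 0.4881 & 0.4634 & 0.4919 & 0.4797\\
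$[0.45,2/3]$ & 0.5 & 0.8149 & 0.4774 & 0.3149 & 0.4797 & 0.3265
\end{tabular}
\end{center}

In every row $\bar d\le\mu$ at both ends. Moreover $A_\kappa/12<0.21$ in the first row and $A_\kappa/12<0.31$ in the others, so $A_\kappa/12\le\mu$ as well.
\end{proof}

\begin{proof}[Proof of \eqref{s3}]
Fix $u\in[0,1]$ and let $h=1-\Psi(\sqrt u)\in[0,1]$. Then
\[
1-T_\eps(u)=\frac{1-(1-\eps)^h}{\eps}
\]
is a power series in $\eps$ with nonnegative coefficients. So $T_\eps(u)$ is concave in $\eps\in[0,2/3]$, with $T_0(u)=\Psi(\sqrt u)$. The function $\ell$ is affine between consecutive points of $\{0,\frac15,\frac12,\frac23\}$. Hence it suffices to prove \eqref{s3} for these four values of $\eps$.

For fixed $\eps$, the function $G(u)=T_\eps(u)/u$ is a power series in $u$ with nonnegative coefficients, by \eqref{psi}. It is thus convex on $[0,1]$. Inequality \eqref{s3} reads $G(u)\ge(1-u)\ell(\eps)+uB$. It holds if some tangent of $G$ is at least $\ell(\eps)$ at $u=0$ and at least $B$ at $u=1$. The table gives such a tangent, at the point $u_0$. Its entries are computed from \eqref{psi} and $\frac{d}{du}\Psi(\sqrt u)=\operatorname{artanh}(\sqrt u)/(2\sqrt u\log2)$. The last two columns are rounded down.

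\begin{center}
\begin{tabular}{c|c|c|cc|cc}
$\eps$ & $\ell(\eps)$ & $u_0$ & $G(u_0)$ & $G'(u_0)$ & tangent at $0$ & tangent at $1$\\ \hline
$0$ & 0.72 & $0$ & 0.7213 & 0.1202 & 0.721 & 0.841\\
$1/5$ & 0.64 & $1/5$ & 0.6785 & 0.1890 & 0.640 & 0.829\\
$1/2$ & 0.43 & $9/16$ & 0.6616 & 0.4061 & 0.433 & 0.839\\
$2/3$ & 0.24 & $2/3$ & 0.6341 & 0.5887 & 0.241 & 0.830
\end{tabular}
\end{center}

Both conditions hold in every row. This proves \eqref{s3}, and with it Lemma \ref{gauss}.
\end{proof}

\end{document}
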